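\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{ex}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\F}{\overline F}
\newcommand{\J}{\overline J}
\newcommand{\nn}{\mathbf n}
\newcommand{\mm}{\mathbf m}
\newcommand{\ee}{\mathbf e}

\begin{document}
\title{Local rerouting for non-reversible Markov chains\\
with applications to product form networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Jackson network with unreliable nodes keeps its product form if customers are rerouted so that the utilization of every working node is unchanged. Randomized reflection achieves this by local decisions but needs reversible routing. Randomized skipping works for every routing but is global. We determine which routing matrices admit local rerouting.

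Rerouting with bounded range and a bounded number of acceptance tests is possible, uniformly in the size of the network, if and only if the traffic can be made symmetric by adding a bounded amount of flow around cycles of bounded diameter. For networks of bounded degree no restriction on the number of tests is needed.

For every irreducible routing matrix we also construct a scheme with three tests whose range exceeds $t$ with probability at most $8/(t+2)$, whichever nodes are degraded or down. On a ring this tail is of optimal order, and if every state of the ring may fail, two tests force a mean range proportional to its length.

The new schemes give product forms for networks in a random environment and with finite buffers. Conversely, consider a tandem with finite buffers that is long compared with the range of its blocking protocol. If customers move one at a time and the steady state is a product of truncated geometric distributions with distinct ratios, then no net flow passes along the line.
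\end{abstract}

\tableofcontents

\section{Introduction}

The product form of a Jackson network \cite{Jac} is usually lost when nodes break down or buffers overflow. It can be restored by rerouting the customers who are refused. What is required is that each working node keeps its utilization. For networks in a random environment this condition goes back to Zhu \cite{Zhu}, see also \cite{Eco}. For networks with breakdowns it is Assumption 2.2 of Daduna and Szekli \cite{DS}.

Three mechanisms are in common use \cite{SD,vD93}. \emph{Stalling} stops the whole network while a node is down. \emph{Skipping}, or jump-over blocking \cite{vD88,BHM}, lets a refused customer travel on until some node accepts him. \emph{Reflection}, or repetitive service with random destination \cite{AvB}, returns him to the node he came from. A different family of product forms for capacity constraints is based on backward traffic equations \cite{Bou}.

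Krenzler, Daduna and Otten \cite{KDO} turned skipping and reflection into algorithms for general Markov chains. Given a transition matrix $r$ with invariant measure $\eta$ and acceptance probabilities $\alpha_j$, both algorithms use Bernoulli experiments, which we call \emph{tests}, to produce a chain with invariant measure $(\eta_j\alpha_j)$. This yields product forms in environments that degrade or upgrade the servers and react to departures. In \cite[Section 2.3.3]{KDO} they point out a basic difference between the two. Reflection consults one neighbour, but is applied only to reversible $r$. Skipping applies to every $r$, but one decision may need tests throughout the graph. They stress the importance of local control in applications.

This leaves open whether reversibility is the price of locality, and how close to local one can come for an arbitrary routing. We answer both questions. A rerouting scheme is called \emph{exact} if it follows $r$ when nothing is degraded and preserves $(\eta_j\alpha_j)$ for every $\alpha$. Its \emph{range} measures how far from the present node it tests or jumps.

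\medskip
{\bf (I)} Every irreducible finite chain has an exact scheme with three tests (Theorem \ref{thm:three}). Its range has tail at most $8/(t+2)$, and so its mean range is at most logarithmic in the diameter, uniformly in $\alpha$. For skipping, both the number of tests and the range can be of the order of the number of nodes.

{\bf (II)} Our main result characterizes the chains with local exact schemes (Theorem \ref{thm:main}). Bounded range and a bounded number of tests can be achieved if and only if the traffic $\eta_ir(i,j)$ becomes symmetric after a bounded amount of flow is added around cycles of bounded diameter. The constants do not depend on the size or the degrees of the graph. If the number of tests is unrestricted, the same criterion determines the optimal range up to a logarithmic factor, and up to a constant factor under a doubling condition. Many non-reversible chains satisfy the criterion. On graphs of large girth only the reversible ones do.

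{\bf (III)} The scheme in (I) is optimal on the ring (Theorems \ref{thm:tail} and \ref{thm:two}). No exact scheme has a worst case tail of smaller order than $1/t$. With any fixed number of tests the worst case mean range is at least logarithmic. With two tests it is linear, provided every state may fail.

{\bf (IV)} Section \ref{sec:net} transfers these results to networks. The new schemes give product forms for arbitrary routing. The lower bounds apply to every scheme that keeps Jackson's product form under all breakdown patterns. For finite buffers with distinct loads we show that the obstruction behind (II) persists for all local protocols that move one customer at a time, with no assumption of partial balance (Theorem \ref{thm:buffers}). The closest earlier result of this kind that we know is Theorem 1 of Bramson and Liggett \cite{BL}, which treats the simple exclusion rule.

\medskip
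Several of our tools have a history. Acceptance steps along involutions of an enlarged state space are standard in Markov chain Monte Carlo \cite{Tie,DHN,ALL}. Cycle decompositions of chains are classical \cite{Kal}. Chains built from short cycles appear in \cite{Mat}, and Metropolis rules along cycles in \cite{RS}. Products of three involutions occur in ergodic theory \cite{Ryz}, where a flux obstruction for integrable displacements is also known \cite{LM}. Homological flux invariants and the removal of auxiliary states have analogues for quantum cellular automata \cite{GNVW,FH,FHH}. We use random ball removal as in \cite{Bar}, and the shifting of a cut in Theorem \ref{thm:buffers} is familiar from proofs of Bloch's theorem on currents \cite{BF}.

\medskip\noindent
{\bf Notation and conventions:}
\begin{itemize}
\item $r$ is an irreducible stochastic matrix on $\F=\{0,\dots,N-1\}$, $N\ge2$. It has the positive invariant measure $\eta$ and the \emph{traffic matrix} $f(i,j)=\eta_ir(i,j)$.
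\item The \emph{transition graph} is undirected and joins $i\ne j$ if $r(i,j)+r(j,i)>0$. Its distance is $d$, its diameter is $\Delta$, and $B(i,t)=\{j:d(i,j)\le t\}$.
\item A matrix is \emph{balanced} if for each $i$ its $i$-th row and $i$-th column have the same sum. We write $\langle c,g\rangle=\sum_{i,j}c(i,j)g(i,j)$ and $x^\pm=\max(\pm x,0)$.
\item A \emph{cycle} $C$ is a cyclically ordered list of distinct states. Consecutive states need not be neighbours, and length one is allowed. The matrix $1_C$ has entry $1$ at $(i,j)$ if $j$ follows $i$ in $C$, and $0$ elsewhere. The diameter of $C$ is that of its set of states.
\item Every nonnegative balanced matrix has the form $\sum_Cw_C1_C$ with $w_C>0$. To see this, find a cycle in its support, subtract the largest possible multiple, and repeat.
\item $R,D,q\ge1$ and $M\ge0$ are integers.
\end{itemize}

\section{Local randomization of random walks}

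\subsection{Schemes and elementary steps}

Let $\alpha\in[0,1]^{\F}$ be a vector of acceptance probabilities. A \emph{test} of $j$ succeeds with probability $\alpha_j$, independently of everything before it. The random walker learns about $\alpha$ only through tests.

\begin{defn}
A \emph{scheme} prescribes for each state $i$ a randomized procedure that tests states one after another and then names a destination. Each choice may depend on earlier outcomes. The procedure must stop almost surely if $\alpha_i>0$. One execution is a \emph{run}, and $r^{(\alpha)}(i,j)$ is the probability that a run from $i$ ends in $j$.

The \emph{range} $\rho_i$ of a run is the largest distance from $i$ to a tested state or to the destination. The scheme has \emph{range $R$} if always $\rho_i\le R$. It has \emph{$q$ tests} if no run makes more than $q$.

The scheme is \emph{exact} if $r^{(\mathbf 1)}=r$ and
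\begin{equation}\label{eq:exact}
\sum_i\eta_i\alpha_i\,r^{(\alpha)}(i,j)=\eta_j\alpha_j,\qquad j\in\F,
\end{equation}
for all $\alpha$. It is \emph{weakly exact} if $r^{(\mathbf 1)}=r$ and \eqref{eq:exact} holds for all indicator vectors $\alpha=1_S$ with $0\in S$.
\end{defn}

Weak exactness is what an open network with breakdowns requires, with $0$ as the exterior, which never fails. Our constructions are exact. Our lower bounds assume only weak exactness, except for Theorem \ref{thm:two}. They use only indicator vectors, so they remain true if a test reveals the value of $\alpha_j$.

For $\alpha=1_S$ we write $P_S$ for probabilities and put
\[
f^S(i,j)=1_S(i)\,\eta_i\,r^{(1_S)}(i,j).
\]
Under \eqref{eq:exact} this matrix has row and column sums $\eta_i1_S(i)$. We always couple the runs under different sets $S$ by using the same internal random choices. \emph{A run is then unchanged if $S$ is altered only at states that it does not test.}

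In our constructions the walker carries a label during a run. Let $\Omega$ be a finite set of labels, each with a site $x(\omega)\in\F$ and a weight $m(\omega)>0$. We use two kinds of steps, each with at most one test.

\medskip\noindent
{\bf Swap step.} Let $\sigma$ be an involution of $\Omega$ that preserves $m$. If $\sigma\omega\neq\omega$, a walker with label $\omega$ tests $x(\sigma\omega)$ and on success takes the label $\sigma\omega$. In all other cases he keeps $\omega$.

\medskip\noindent
{\bf Reflection with relabelling.} Let $H$ be a stochastic matrix on $\Omega$ with $mH=m$. Put
\[
a_j(\omega)=\sum_{x(\zeta)=j}m(\zeta)H(\zeta,\omega),\qquad
g(j,i)=\sum_{x(\omega)=i}a_j(\omega),
\]
and assume that the traffic $g$ between sites is symmetric. The matrix $H$ itself need not be reversible. A walker at site $i$ draws a new label according to $H$, with site $j$, say. He takes it if $j=i$ or if a test of $j$ succeeds. Otherwise he stays at $i$ and takes the label $\omega$, $x(\omega)=i$, with probability $a_j(\omega)/g(j,i)$. He is thus labelled as if he had just arrived from $j$.

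\begin{lemma}\label{lem:steps}
For every $\alpha$, both steps leave the measure $\alpha_{x(\omega)}m(\omega)$ invariant.
\end{lemma}
\begin{proof}
In a swap step the flow from $\omega$ to $\sigma\omega\ne\omega$ is $m(\omega)\alpha_{x(\omega)}\alpha_{x(\sigma\omega)}$, and so is the flow back. In the second step the mass that arrives in a label $\omega$ with site $i$ is
\[
\alpha_ia_i(\omega)+\sum_{j\ne i,\ g(j,i)>0}\Big[\alpha_j\alpha_i\,a_j(\omega)+\alpha_i(1-\alpha_j)\,g(i,j)\frac{a_j(\omega)}{g(j,i)}\Big]
=\alpha_i\sum_ja_j(\omega)=\alpha_im(\omega).\qedhere
\]
\end{proof}

\subsection{Threefold reflection}

The rotation $p\mapsto p+1$ of $\mathbb Z_\ell$ is the involution $p\mapsto-p$ followed by the involution $p\mapsto1-p$. Applied along the cycles of $f$, these two swaps already give an exact scheme. However, they move a typical point across a fixed fraction of its cycle. A third involution makes almost all moves short.

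\subsubsection{Factorization of a rotation}

Define a tree of integer intervals with root $[1,\ell]$. An interval $[l,u]$ with $l<u$ and $k=\lfloor(l+u)/2\rfloor$ has as children those of $[l+1,k]$ and $[k+1,u-1]$ that are not empty. Singletons have no children. Each $p\in[1,\ell]$ is an end point of exactly one interval $I(p)$ of the tree. Put
\begin{equation}\label{eq:inv}
\sigma_1=\prod(u,\ l),\qquad \sigma_2=\prod(u,\ l+1),\qquad\sigma_3=\prod(u,\ k+1).
\end{equation}
These products of transpositions run over all intervals of the tree with $l<u$, and $(u,\ u)$ means the identity.

\begin{ex}
For $\ell=7$ the intervals are $[1,7]$, $[2,4]$, $[5,6]$ and $[3,3]$. We get $\sigma_1=(1,7)(2,4)(5,6)$, $\sigma_2=(2,7)(3,4)$ and $\sigma_3=(5,7)$.
\end{ex}

\begin{lemma}\label{lem:rot}
The maps \eqref{eq:inv} are involutions with the following properties.
\begin{enumerate}
\item[(a)] $\sigma_3\sigma_2\sigma_1(p)\equiv p+1\pmod\ell$ for all $p$.
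\item[(b)] Let $t\ge0$ be an integer. At most $8\ell/(t+2)$ points can be moved by more than $t$ by applying some of $\sigma_1,\sigma_2,\sigma_3$ in this order.
\item[(c)] If $\ell\ge2$, then for at least $\ell/7$ points $p$ exactly one of the three steps in (a) is a proper move.
\end{enumerate}
\end{lemma}
\begin{proof}
The map $\sigma_1$ exchanges the ends of each interval. For $I=[l,u]$ with $l<u$, the set $T_I=\{u,l+1,k+1\}$ consists of the right end of $I$ and the left ends of its children. These sets partition $[2,\ell]$. Hence $\sigma_2$ and $\sigma_3$ are involutions that preserve each $T_I$ and fix $1$.

(a) Inspect the cases of no, one and two children. In each, $\sigma_3\sigma_2$ sends $u$ to $l+1$, and it sends the left end of a child to the point after the right end of that child. It also sends $1$ to $1\equiv\ell+1$. So $\sigma_3\sigma_2(p)\equiv\sigma_1(p)+1$ for all $p$.

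(b) All points reached from $p$ lie in the parent of $I(p)$, or in the root if $I(p)$ is the root. Call an interval long if it has at least $t+2$ points. We may assume that the root is long. At depth $s$ there are at most $2^s$ intervals, each with at most $2^{-s}\ell$ points. So the number $L$ of long intervals is at most $2\ell/(t+2)-1$. A point that can be moved by more than $t$ is an end of the root or of a child of a long interval. There are at most $4L+2\le8\ell/(t+2)$ such points.

(c) Call an interval of size at least two terminal if all its children are singletons. It has size $2$, $3$ or $4$, and its point $u-1$ is then carried to $u$ by $\sigma_1$, $\sigma_2$ or $\sigma_3$ alone, respectively. An interval of size $s\ge2$ contains at least $(s+2)/7$ terminal intervals. This is clear for $s\le5$. For $s\ge6$ it follows by induction, since both children have size at least two and their sizes add up to $s-2$.
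\end{proof}

\subsubsection{Transition matrix and stationary distribution}

Fix a decomposition $f=\sum_Cw_C1_C$ with $w_C>0$. It does not depend on $\alpha$.

\medskip\noindent
{\bf Threefold reflection.} A walker at $i$ selects a cycle $C\ni i$ with probability $w_C/\eta_i$. If $C$ has length $\ell$, he draws $p$ uniformly from $[1,\ell]$ and lists $C$ in cyclic order as $x_1,\dots,x_\ell$ with $x_p=i$. Then, for $s=1,2,3$ in turn, if $\sigma_s(p)\ne p$ he tests $x_{\sigma_s(p)}$ and on success replaces $p$ by $\sigma_s(p)$. His destination is the final $x_p$.

\begin{theorem}\label{thm:three}
{\sc[Three tests suffice for every routing]}
For every irreducible $r$, threefold reflection is an exact scheme with three tests. For all $\alpha$, all $i$ and all integers $t\ge0$,
\[
P(\rho_i>t)\le\frac8{t+2},\qquad E\rho_i\le8\ln(\Delta+1).
\]
Moreover, $r^{(\alpha)}(i,j)\ge\frac17\,r(i,j)\,\alpha_j$ for $j\ne i$.
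\end{theorem}
\begin{proof}
Take as labels the pairs of a listing $(x_1,\dots,x_\ell)$ of a cycle $C$ and a position $p$, with site $x_p$ and weight $w_C/\ell$. The labels with site $i$ have total weight $\eta_i$, and the walker draws one of them in proportion to its weight. This turns the measure $\eta_i\alpha_i$ into $\alpha_{x(\omega)}m(\omega)$. The three swap steps preserve the latter measure by Lemma \ref{lem:steps}. Forgetting the label gives \eqref{eq:exact}.

If $\alpha=\mathbf1$, the walker ends at the successor of $i$ in $C$ by Lemma \ref{lem:rot}(a). This is $j$ with probability $f(i,j)/\eta_i=r(i,j)$.

Consecutive states of $C$ are neighbours, so $d(x_p,x_{p'})\le|p-p'|$. The tail bound now follows from Lemma \ref{lem:rot}(b). Summing it over $0\le t<\Delta$ bounds the mean. Finally, from a position as in Lemma \ref{lem:rot}(c), one successful test of the successor takes the walker there and ends the run.
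\end{proof}

The last inequality says that each transition to another state keeps at least one seventh of its probability under randomized reflection. In particular $r^{(\alpha)}$ is irreducible if all $\alpha_j$ are positive.

\subsection{Schemes of bounded range}

\begin{defn}
A \emph{$(D,M)$-completion} of $r$ is a matrix $h=\sum_Cw_C1_C$, with $w_C\ge0$ and all cycles of diameter at most $D$, such that
\[
f+h\ \text{ is symmetric}\qquad\text{and}\qquad\sum_jh(i,j)\le M\eta_i\quad\text{for all } i.
\]
We call $\sum_jh(i,j)$ the \emph{load} of $h$ at $i$.
\end{defn}

\begin{ex}
Reversibility is the case $M=0$. If $f$ is a sum of flows around cycles of diameter at most $D$, then its transpose is a $(D,1)$-completion. This always holds with $D=\Delta$.

The chain need not itself consist of short cycles. On the two-lane ring $\mathbb Z_n\times\{+,-\}$, $n\ge3$, let the walker move from $(x,\pm)$ to $(x\pm1,\pm)$ with probability $1-\varepsilon$ and change lanes with probability $\varepsilon\in(0,1)$. Here $\eta\equiv1$. The squares $(x+1,+),(x,+),(x,-),(x+1,-)$, each with weight $1-\varepsilon$, form a $(2,2)$-completion for all $n$ and $\varepsilon$.
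\end{ex}

Let $\kappa_R$ be the largest number of states with mutual distances greater than $R$ that fit into a ball of radius $3R$. For graphs with a given doubling constant, such as lattice boxes and tori of a fixed dimension, $\kappa_R$ is bounded independently of $R$ and $N$.

\begin{theorem}\label{thm:main}
{\sc[Characterization of local rerouting]}
\begin{enumerate}
\item[(a)] If $r$ has a $(D,M)$-completion, it has an exact scheme with $3(M+1)$ tests and range $2(M+1)D$.
\item[(b)] If $r$ has a weakly exact scheme with $q$ tests and range $R$, it has a $(4R,\,q(2q+1))$-completion.
\item[(c)] If $r$ has a weakly exact scheme with range $R$ and any number of tests, it has both a $(6R,\,2\kappa_R)$-completion and a $(12R\lceil\log_2N\rceil,\,8)$-completion.
\end{enumerate}
\end{theorem}

\begin{cor}\label{cor:main}
A family of chains has exact schemes with uniformly bounded range and number of tests if and only if it has completions with uniformly bounded $D$ and $M$. If the transition graphs have uniformly bounded degree, the condition on the number of tests may be omitted.

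For a single chain, let $R^*$ be the least range of an exact scheme and $\Lambda$ the minimum of $(M+1)D$ over all completions. Then
\[
\frac{\Lambda}{\min\{108\lceil\log_2N\rceil,\ 12\kappa_{R^*}+6\}}\ \le\ R^*\ \le\ 2\Lambda .
\]
\end{cor}

The corollary is immediate from the theorem, which we prove in the next two subsections.

\subsubsection{From a completion to a scheme}

Relabelling applies to the symmetric traffic $f+h$, and the unwanted steps along $h$ can be undone locally. On its own this would slow the chain down by the factor $M+1$. We remove the delay by letting $M+1$ colours take turns.

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Discard cycles of weight zero, and add cycles of length one until $\sum_{C\ni i}w_C=M\eta_i$ for all $i$. Number the states of each cycle of length $\ell$ by $\mathbb Z_\ell$ in cyclic order. The walker draws a colour $\chi$ uniformly from $\{0,\dots,M\}$ and then performs rounds $s=0,\dots,M$.

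In round $s$ the labels with site $i$ are $(i,s)$, with weight $\eta_i$, and $(i,\chi,C)$ for $\chi\ne s$ and $C\ni i$, with weight $w_C/M$. For $M=0$ there are only labels of the first kind. The labels with site $i$ and any given colour have total weight $\eta_i$.

Let $H$ move $(i,s)$ to $(j,s)$ with probability $r(i,j)$, and move $(i,\chi,C)$ one place forward along $C$. Then $mH=m$, and the traffic between sites is the symmetric matrix $f+h$. The round consists of four operations.
\begin{enumerate}
\item Draw a label with the present site and colour, in proportion to its weight.
\item Perform reflection with relabelling for $H$.
\item Perform the swap steps for the involutions that act on each cycle by $p\mapsto-p$ and by $p\mapsto-1-p$, in this order. Both keep $\chi$ and $C$, and both fix the labels $(i,s)$.
\item Keep only the site and the colour of the resulting label.
\end{enumerate}
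By Lemma \ref{lem:steps} each round preserves the measure $(i,\chi)\mapsto\eta_i\alpha_i$. Since the initial colour is uniform, \eqref{eq:exact} follows.

If all tests succeed, the colour never changes and the two swaps amount to $p\mapsto p-1$. A walker of colour $\chi$ then makes one step of $r$ in round $\chi$, and ends every other round where he began it. So $r^{(\mathbf1)}=r$.

A round has at most three tests. Operation 2 reaches at most distance $D$, and operation 3 stays on one cycle. The range is therefore at most $2(M+1)D$.
\end{proof}

\subsubsection{From a scheme to a completion}

We switch off the states in small groups. Each group changes the traffic by a local balanced matrix, and at the end no traffic between different states is left.

\begin{proof}[Proof of Theorem \ref{thm:main}(b) and (c)]
Let $0\in S$ and $A\subset S\setminus\{0\}$. Put $\delta=f^{S\setminus A}-f^S$ and
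\[
h_{S,A}(i,j)=\delta(i,j)^++\delta(j,i)^-\quad(i\ne j),\qquad h_{S,A}(i,i)=0 .
\]
The matrix $\delta$ is balanced and $h_{S,A}-\delta$ is symmetric, so $h_{S,A}$ is balanced. Row $i$ of $\delta$ vanishes if $d(i,A)>R$, and $\delta(i,j)=0$ if $d(i,j)>R$. Hence $h_{S,A}$ is a nonnegative combination of cycles within distance $2R$ of $A$. Their diameters are at most $\operatorname{diam}A+4R$. The load of $h_{S,A}$ at $i$ satisfies
\begin{equation}\label{eq:load}
L_i(S,A):=\sum_{j\ne i}\delta(i,j)^++\sum_{j\ne i}\delta(j,i)^-\le2\eta_i\,1_{[A\cap B(i,2R)\ne\emptyset]} .
\end{equation}

Now remove sets $A_1,A_2,\dots$ from $\F$ until only $0$ remains, and let $h$ be the sum of the corresponding matrices $h_{S,A}$. The matrices $\delta$ add up to $f^{\{0\}}-f$, and $f^{\{0\}}$ is diagonal. So $f+h$ is symmetric. This property and the bound on the diameters survive averaging over a random choice of the sets. It remains to choose them so that the mean load is small.

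\smallskip
\emph{Part (c), first completion.} Take a maximal set of states with mutual distances greater than $R$. The balls of radius $R$ around them cover $\F$. Remove these balls in turn, each time omitting $0$ and the states already removed. At most $\kappa_R$ of them meet $B(i,2R)$. By \eqref{eq:load} we obtain a $(6R,2\kappa_R)$-completion.

\smallskip
\emph{Part (c), second completion.} Let $G_v$, $v\in\F$, be independent with $P(G_v\ge n)=2^{-n}$ for $n=0,1,\dots$. Remove the balls $B(v,4RG_v)$ in a fixed order, with the same omissions.

The set $B(i,2R)$ has diameter at most $4R$. So, given that a ball meets this set, it covers it with probability at least $1/2$. Once that has happened, no later $A_s$ meets the set. The mean number of sets $A_s$ that meet $B(i,2R)$ is therefore at most $2$.

Condition on the event that all $G_v\le\lceil\log_2N\rceil$, which has probability at least $1/2$. The mean number is then at most $4$, so the mean load is at most $8\eta_i$. All diameters are at most $8R\lceil\log_2N\rceil+4R\le12R\lceil\log_2N\rceil$.

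\smallskip
\emph{Part (b).} Give the states $v\ne0$ independent uniform marks $U_v\in(0,1)$, and remove them singly in decreasing order of their marks. All cycles have diameter at most $4R$. Let $S(p)=\{0\}\cup\{v:U_v\le p\}$. Conditioning on $U_v=p$ shows that the mean load at $i$ is
\begin{equation}\label{eq:perc}
\int_0^1\frac1p\,E\,\Gamma_i(S(p))\,dp,\qquad\text{where }\ \Gamma_i(S)=\sum_{v\in S\setminus\{0\}}L_i(S,\{v\}).
\end{equation}
We bound the two sums in \eqref{eq:load} for $A=\{v\}$ by coupling. The first is at most
\[
1_S(i)\,\eta_i\,P_S(\text{the run from $i$ tests $v$}).
\]
For the second we have
\[
\delta(j,i)^-\le1_S(j)\,\eta_j\,P_S(\text{the run from $j$ ends in $i$, and $v$ equals $j$ or is tested}),
\]
and the sum of this over $v$ is at most $(q+1)f^S(j,i)$. Hence $\Gamma_i(S)\le(2q+1)\eta_i1_S(i)$. For $i\ne0$ we have $P(i\in S(p))=p$, so \eqref{eq:perc} is at most $(2q+1)\eta_i$.

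For $i=0$ let $W$ be the event that the run from $0$ tests a state of $S\setminus\{0\}$. Outside $W$ it agrees with the run under $\{0\}$, and so it ends in $0$. Therefore
\[
\sum_{j\ne0}f^S(j,0)=\sum_{j\ne0}f^S(0,j)\le\eta_0P_S(W),
\]
and the same two bounds give $\Gamma_0(S)\le(2q+1)\eta_0P_S(W)$. The event $W$ requires that one of the at most $q$ states tested under $\{0\}$ lies in $S\setminus\{0\}$. For $S=S(p)$ this has probability at most $qp$. So \eqref{eq:perc} is at most $q(2q+1)\eta_0$.
\end{proof}

\noindent
Remark: Completions can be found by a linear program of polynomial size. Take as variables balanced nonnegative matrices $h_v$ supported in $B(v,D)\times B(v,D)$, $v\in\F$, and impose symmetry and the load bound for $h=\sum_vh_v$. The program is feasible if a $(D,M)$-completion exists, and each solution is a $(2D,M)$-completion. We do not know whether the logarithm in Corollary \ref{cor:main} is needed.

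\subsubsection{The obstruction}

Call an antisymmetric matrix $c$ \emph{$D$-closed} if $\langle c,1_C\rangle=0$ for every cycle of diameter at most $D$. Considering triangles, we see that then
\begin{equation}\label{eq:grad}
c(i,j)=c(v,j)-c(v,i)\qquad\text{whenever }\operatorname{diam}\{v,i,j\}\le D .
\end{equation}
So $c$ is locally a gradient $\varphi(j)-\varphi(i)$. Gradients are orthogonal to all balanced matrices. The number $\langle c,f\rangle$ thus measures traffic that circulates around holes of the network which are invisible at scale $D$.

\begin{prop}\label{prop:closed}
\begin{enumerate}
\item[(a)] The matrix $r$ has a $(D,M)$-completion for some $M$ if and only if $\langle c,f\rangle=0$ for all $D$-closed $c$.
\item[(b)] Suppose the transition graph has girth greater than $3D$. Then every antisymmetric function on its edges extends to a $D$-closed matrix by summation along shortest paths of length at most $D$. A $(D,M)$-completion exists only if $r$ is reversible.
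\end{enumerate}
\end{prop}
\begin{proof}
(a) For a completion $h$ we have $\langle c,f+h\rangle=0=\langle c,h\rangle$. Conversely, the condition says that $f-f^T$ lies in the linear span of the matrices $1_C-1_C^T$ with $\operatorname{diam}C\le D$. Reversing cycles where necessary, we can write $f-f^T=-\sum_Cw_C(1_C-1_C^T)$ with $w_C\ge0$. This is a completion for large $M$.

(b) Shortest paths of length at most $D$ are unique. Define $c$ by summing along them, and put $c=0$ for more distant pairs. If $\operatorname{diam}\{v,i,j\}\le D$, the three shortest paths form a closed walk of length at most $3D$. Its edges form a tree, so it uses each edge equally often in both directions. This gives \eqref{eq:grad}, and so $c$ is $D$-closed.

If $c$ extends $f-f^T$, then $\langle c,f\rangle=\frac12\sum_{i,j}(f(i,j)-f(j,i))^2$. Now apply (a).
\end{proof}

Together with Theorem \ref{thm:main}(c) and randomized reflection, this gives:

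\begin{cor}
If the transition graph has girth greater than $18R$, then a weakly exact scheme of range $R$ exists if and only if $r$ is reversible.
\end{cor}

\subsection{Comparison of schemes on the ring}

In this section $\F=\mathbb Z_N$, $r(i,i+1)=1$ and $\eta\equiv1$. This is the routing of a closed cyclic network, and also the extended routing of an open tandem with $N-1$ stations.

\subsubsection{The tail of the range}

\begin{theorem}\label{thm:tail}
Consider a weakly exact scheme on the ring.
\begin{enumerate}
\item[(a)] For each integer $1\le t\le(N-1)/4$ there are $S\ni0$ and $i\in S$ with $P_S(\rho_i>t)\ge1/(2t+1)$.
\item[(b)] If the scheme has $q$ tests, there are $S\ni0$ and $i\in S$ with
\[
E_S\rho_i\ge\frac34\,2^{-q}\sum_{1\le t\le(N-1)/4}\frac1{2t+1}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Block an arc $[a+1,a+t]$ that does not contain $0$, and let $S$ be its complement. Put $I=[a-2t+1,a]$. Since $N\ge4t+1$, the states of $[a-3t,a+t]$ are distinct.

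Consider a run from $i$ with range at most $t$. If $a-2t\le i\le a-t$, it meets no blocked state and so ends in $i+1\in I$. If $a-t<i\le a$, it can end only in $I$ or in the blocked arc, and the latter receives no flow.

Hence the flow into $I$ from outside is at least $1-P_S(\rho_{a-2t}>t)$, and the flow out of $I$ is at most $\sum_{i\in I}P_S(\rho_i>t)$. The two flows are equal, so
\begin{equation}\label{eq:window}
\sum_{i=a-2t}^aP_S(\rho_i>t)\ge1 .
\end{equation}

(b) Let $p_i(t)$ be the maximum of $P_S(\rho_i>t)$ over $S\supset\{0,i\}$. Summing \eqref{eq:window} over the $N-t\ge3N/4$ admissible arcs gives
\[
\frac1N\sum_ip_i(t)\ge\frac3{4(2t+1)} .
\]
Let $S_i$ contain $0$ and $i$, and each other state independently with probability $1/2$. A run under any fixed $S\supset\{0,i\}$ is repeated under $S_i$ with conditional probability at least $2^{-q}$. So the mean of $P_{S_i}(\rho_i>t)$ is at least $2^{-q}p_i(t)$ for every $t$. Sum over $t$ and average over $i$.
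\end{proof}

\subsubsection{The number of tests}

\begin{theorem}\label{thm:two}
There is an absolute constant $c_0>0$ with the following property. For every exact scheme with two tests on a ring of $N\ge7$ states, some $i$ has $E_{\F}\rho_i\ge c_0N$.
\end{theorem}
\begin{proof}
We consider only vectors $1_S$. Tests of the starting state and repeated tests have known outcomes, so we omit them. Almost surely, a run from $x$ that ends in $y\ne x$ has tested $y$, since otherwise it would also end there with $y$ blocked. A run in which all tests succeed ends in $x+1$.

\smallskip
\emph{Step 1: reduction to triples.} For distinct $x,y,z$ put
\[
u(x,y;z)=f^{\{x,y\}}(x,y)-f^{\{x,y,z\}}(x,y),\qquad\psi(x,y,z)=u(y,x;z)-u(x,y;z).
\]
The matrix $f^{\{x,y\}}$ is symmetric. So $\psi(x,y,z)$ is the net flow from $x$ to $y$ under $\{x,y,z\}$. By balance, $\psi$ is invariant under cyclic permutations and changes sign under transpositions.

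A run from $x$ that ends in $y$ tests at most one further state. Hence, for $S\ni x,y$, the flow $f^S(x,y)$ is an affine function of the other indicators $1_S(z)$. Taking $S=\F$ gives
\begin{equation}\label{eq:sum}
\sum_z\psi(x,y,z)=r(x,y)-r(y,x).
\end{equation}

\smallskip
\emph{Step 2: two inequalities.} Let $y\ne x+1$. Under $\{x,y,z\}$ a run from $x$ cannot test $z$ and end in $y$, because both of its tests would succeed. So $u(x,y;z)$ is the probability of the event $W_y$ that the run under $\{x,y\}$ tests $z$ and ends in $y$. In particular $u(x,y;z)\ge0$. We claim that for $z\notin\{x,x+1\}$
\begin{equation}\label{eq:slots}
\sum_{y\notin\{x,x+1,z\}}u(x,y;z)\ \le\ -u(x,x+1;z)\ \le\ P_{\F}(\text{the run from $x$ tests $z$}).
\end{equation}

After a successful first test of a state other than $x+1$, the second test must be of $x+1$. So on $W_y$ the first test is of $z$, and its failure is followed by a test of $y$. The events $W_y$ are therefore disjoint. On each of them the run ends in $x+1$ under $\{x,x+1,z\}$ but not under $\{x,x+1\}$.

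On the other hand, a run that ends in $x+1$ under $\{x,x+1\}$ also does so under $\{x,x+1,z\}$. Either it does not test $z$, or under the larger set it tests $z$ and $x+1$ successfully. This proves the first inequality.

If a run ends in $x+1$ only under the larger set, it has tested $z$ and $x+1$ successfully. It is then the run under $\F$, which proves the second inequality.

\smallskip
\emph{Step 3: rigidity.} For $z\notin\{x,x+1\}$ put $T(x,z)=\psi(x,x+1,z)$. By Step 2, $T(x,z)\ge-u(x,x+1;z)\ge0$. Let $d(x,z)\ge3$. For $y\notin\{x,x\pm1,z\}$ we have
\[
\psi(x,z,y)=\psi(y,x,z)=u(x,y;z)-u(y,x;z)\le u(x,y;z).
\]
Since $\psi(x,z,z+1)=T(z,x)$, inequality \eqref{eq:slots} yields
\[
T(z,x)\le\sum_{y\notin\{x,x\pm1,z\}}\psi(x,z,y)^+\le-u(x,x+1;z)\le T(x,z).
\]
Exchanging $x$ and $z$ shows that equality holds throughout. For $y\notin\{x,x\pm1,z,z\pm1\}$ it follows that $\psi(x,z,y)\le0$ and $\psi(z,x,y)\le0$, so $\psi(x,z,y)=0$. The four remaining terms of \eqref{eq:sum} for the pair $(x,z)$ give
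\[
-T(x,z)+T(z,x)+T(x-1,z)-T(z-1,x)=0 .
\]
Altogether, for $d(x,z)\ge3$,
\begin{equation}\label{eq:rigid}
T(z,x)=T(x,z)\le P_{\F}(\text{the run from $x$ tests $z$}),\qquad T(x-1,z)=T(z-1,x).
\end{equation}

\smallskip
\emph{Step 4: counting.} Put $\tau_a=\sum_xT(x,x+a)\ge0$ for $2\le a\le N-1$. By \eqref{eq:sum} these numbers add up to $N$. By \eqref{eq:rigid}, $\tau_a=\tau_{N-a}$ and $\tau_{a+1}=\tau_{N-a+1}$ for $3\le a\le N-3$. So the sequence $\tau_3,\dots,\tau_{N-2}$ has period two.

Next apply \eqref{eq:sum} to the pair $(x,x+2)$. If $y\notin[x-1,x+3]$, then no two of $x,x+2,y$ are neighbours, and two of them have distance at least $3$ because $N\ge7$. So $\psi(x,x+2,y)=0$ by Step 3. What remains is
\[
T(x,x+2)=T(x-1,x+2)+T(x+2,x).
\]
Also $T(x+1,x)=T(x,x+2)$. Hence $\tau_2=\tau_{N-1}=\tau_3+\tau_{N-2}$.

It follows that $N\le((N-4)+4)(\tau_3+\tau_4)$. So any two consecutive terms of $\tau_3,\dots,\tau_{N-2}$ add up to at least $1$. A run has at most two tests, and therefore \eqref{eq:rigid} gives
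\[
2\sum_xE_{\F}\rho_x\ \ge\ \sum_{a=3}^{N-3}\tau_a\min(a,N-a)\ \ge\ 2c_0N^2
\]
with an absolute constant $c_0>0$.
\end{proof}

\noindent
Remark: For exact schemes on the ring, the optimal worst case mean range is thus of order $N$ with two tests, and of order $\log N$ with any fixed number $q\ge3$ of tests. These are statements about the worst $\alpha$. Under mild degradation skipping is cheaper on average than threefold reflection. The latter may also send a walker backwards along his route.

\section{Networks with local control}\label{sec:net}

\subsection{Jackson networks with rerouting}

Let $\J=\{1,\dots,J\}$ be the nodes of an open Jackson network. Let $r$ be its irreducible extended routing matrix on $\F=\J_0=\{0,\dots,J\}$, so that $N=J+1$. The exterior $0$ counts as a vertex of the transition graph. We normalize $\eta$ so that $\eta_0=\lambda$ is the total arrival rate.

Node $j$ serves at rate $\mu_j(n_j)>0$ when it holds $n_j\ge1$ customers, and has room for $b_j\in\{1,2,\dots,\infty\}$ customers. We assume that
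\begin{equation}\label{eq:xi}
\xi(\nn)=\prod_{j\in\J}C(j)^{-1}\prod_{l=1}^{n_j}\frac{\eta_j}{\mu_j(l)},\qquad0\le n_j\le b_j,
\end{equation}
has finite normalizing constants $C(j)$, and we put $\xi=0$ outside this state space. We write $\ee_j$ for the unit vectors, and set $\ee_0=\mathbf0$ and $\mu_0\equiv\lambda$.

The environment is that of \cite{KDO}, with a finite state space $K$ and generator $V=(\nu(k,k'))$. In state $k$ the service rate at $j$ is multiplied by $\gamma_j(k)\ge0$, and the arrival rate by $\gamma_0(k)=\max(1,\gamma_1(k),\dots,\gamma_J(k))$. A customer in transit who sees the other customers in configuration $\mm$ is routed by a scheme with acceptance probabilities
\[
\alpha_0(\mm,k)=1,\qquad\alpha_j(\mm,k)=\frac{\gamma_j(k)}{\gamma_0(k)}\,1_{[m_j<b_j]} .
\]
If no server is ever upgraded, then $\gamma_0\equiv1$ and a test of $j$ involves only node $j$.

In state $(\mm+\ee_i,k)$, a run from $i\in\J_0$ starts at rate $\gamma_i(k)\mu_i(m_i+1)$. It takes no time, and if it ends in $j$ the queue lengths become $\mm+\ee_j$. If $j=0$, the environment jumps at the same moment according to a stochastic matrix $\mathsf R_i$. The matrix $\mathsf R_0$ describes the effect of a rejected arrival.

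\subsection{Networks in a random environment}

Put
\[
g_{\mm,k}(i,j)=\gamma_0(k)\,\eta_i\,\alpha_i(\mm,k)\,r^{(\alpha(\mm,k))}(i,j).
\]

\begin{theorem}\label{thm:pf}
{\sc[Product form]}
Let customers be routed by an exact scheme. Assume that all buffers are infinite, or that $\mathsf R_0=\dots=\mathsf R_J$. Then the generator
\[
Q_{red}(k,k')=\nu(k,k')+\sum_{i\in\J_0}g_{\mm,k}(i,0)\big(\mathsf R_i(k,k')-1_{[k=k']}\big)
\]
does not depend on $\mm$. For each probability vector $\theta$ with $\theta Q_{red}=0$, the distribution $\xi(\nn)\theta(k)$ is stationary.
\end{theorem}
\begin{proof}
By exactness, $g_{\mm,k}$ is balanced and sends no customer to a full node. With infinite buffers it does not depend on $\mm$. If all $\mathsf R_i$ agree, only the sum $\sum_ig_{\mm,k}(i,0)=\gamma_0(k)\lambda$ enters $Q_{red}$.

By \eqref{eq:xi}, runs from $i$ to $j$ in state $(\mm+\ee_i,k)$ carry the probability flow $\xi(\mm)\theta(k)g_{\mm,k}(i,j)$. The global balance equation at $(\nn,k)$ is therefore
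\begin{align}\label{eq:gb}
0={}&\theta(k)\sum_{j\in\J:\,n_j>0}\xi(\nn-\ee_j)\sum_i\big[g_{\nn-\ee_j,k}(i,j)-g_{\nn-\ee_j,k}(j,i)\big]\\
&+\xi(\nn)\Big[\sum_{k'}\theta(k')\Big(\nu(k',k)+\sum_ig_{\nn,k'}(i,0)\mathsf R_i(k',k)\Big)-\theta(k)\sum_ig_{\nn,k}(0,i)\Big].\nonumber
\end{align}
By balance, the first line vanishes and the last bracket equals $(\theta Q_{red})(k)=0$. The process does not explode, since $K$ is finite and the arrival rate is bounded.
\end{proof}

For infinite buffers and $\mathsf R_0=I$ this is the computation of \cite[Section 3.3.3]{KDO}. What is new is the choice of schemes. By Theorem \ref{thm:three}, three tests per service completion or arrival give this product form for every routing. By Theorem \ref{thm:main}(a), a completion gives it with bounded range.

To transfer the lower bounds we need a converse, of the type known for autonomous environments \cite{Zhu,Eco}. Let all buffers be infinite. Allow a controller to use arbitrary factors $\gamma_i(k)\ge0$, $i\in\J_0$, and an arbitrary routing matrix $r_k$ in environment state $k$. Put $g_k(i,j)=\eta_i\gamma_i(k)r_k(i,j)$.

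\begin{lemma}\label{lem:conv}
If $\xi(\nn)\theta(k)$ is stationary and $\theta>0$, then every $g_k$ is balanced.
\end{lemma}
\begin{proof}
Equation \eqref{eq:gb} holds with $g_{\mm,k}=g_k$. Its last bracket does not depend on $\nn$, and the choice $\nn=\mathbf0$ shows that it vanishes. The choice $\nn=\ee_j$ then gives balance at each $j\in\J$. Balance at $0$ follows.
\end{proof}

Suppose that every breakdown pattern occurs, that is, for each $S\ni0$ some $k$ has $\gamma(k)=1_S$. A scheme with $r^{(\mathbf1)}=r$ that has this product form must then be weakly exact. So Theorems \ref{thm:main} and \ref{thm:tail} are statements about the product form itself.

On a tandem, local memory and messages between nodes do not help either. We can count them as part of the environment. For a balanced matrix $g$ on the ring with jumps of length at most $R<N/2$, route each jump along the shorter arc. The net rate across an edge is the same for all edges, and we call it the \emph{net flow along the line}. It equals $\langle c^\circ,g\rangle/N$, where $c^\circ(i,j)$ is the signed length of the shorter arc, taken as $0$ for antipodal pairs. By Proposition \ref{prop:closed}(b), $c^\circ$ is $D$-closed if $N>3D$.

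\begin{cor}
In the setting of Lemma \ref{lem:conv}, consider a tandem with $N>9R$ in which customers jump at most distance $R$. Suppose any two environment states are connected by a sequence of changes, each of which alters the rows of $g_k$ only in a set of diameter at most $R$. If in some environment state $R$ consecutive stations are down, then the net flow along the line is zero in every environment state.
\end{cor}
\begin{proof}
For one change, $g_k-g_{k'}$ is balanced and supported in a set of diameter at most $3R$. There $c^\circ$ is a gradient by \eqref{eq:grad}, so the net flow stays the same. When $R$ consecutive stations are down, no jump enters, leaves or passes them, so the net flow is zero.
\end{proof}

\subsection{Networks with finite buffers}

We now drop the environment and let all buffers be finite. A full node is still working, so the argument of Lemma \ref{lem:conv} does not apply, and global balance can hold without partial balance. We nevertheless find the same obstruction.

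A \emph{protocol of range $R$} is any Markov process on $\prod_j\{0,\dots,b_j\}$ with transitions $\nn\to\nn-\ee_i+\ee_j$, for $i\ne j$ in $\J_0$, whose rates $a_{ij}(\nn)$ vanish for $d(i,j)>R$ and depend only on the queue lengths in $B(i,R)$. This allows any local combination of blocking, rerouting, losses and changes of speed.

\begin{theorem}\label{thm:buffers}
{\sc[Local blocking protocols]}
Suppose a protocol of range $R$ has a stationary distribution $\pi(\nn)=\prod_j\pi_j(n_j)>0$. Assume that no two of the polynomials $Z_j(z)=\sum_{n=0}^{b_j}\pi_j(n)z^n$ have a common complex zero.
\begin{enumerate}
\item[(a)] The stationary traffic $g(i,j)=E_\pi a_{ij}$ satisfies $\langle c,g\rangle=0$ for every $12R$-closed $c$.
\item[(b)] Assume in addition that $\pi=\xi$ and that a lone customer follows the original rules, so $a_{ij}(\ee_i)=\mu_i(1)r(i,j)$ for $i\in\J$, $j\ne i$. Then $r$ has a $(12R,M)$-completion for some $M$.
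\end{enumerate}
\end{theorem}
\begin{proof}
For $z>0$ let $\pi^z$ be the product distribution with marginals $\pi_j(n)z^n/Z_j(z)$. Write $E_z$ for its expectation and put $g_z(i,j)=E_za_{ij}$. This is a polynomial in $z$ divided by the product of the $Z_v(z)$ with $v\in B(i,R)\setminus\{0\}$.

\smallskip
\emph{Step 1: $g_z$ is balanced outside $B(0,2R)$.} Let $Q$ be the generator and put $Y_z=(\pi^zQ)/\pi^z$. Internal moves keep the number of customers, and $\pi Q=0$. Hence
\[
Y_z(\nn)=(z^{-1}-1)\sum_j\frac{\pi(\nn-\ee_j)}{\pi(\nn)}a_{0j}(\nn-\ee_j)+(z-1)\sum_j\frac{\pi(\nn+\ee_j)}{\pi(\nn)}a_{j0}(\nn+\ee_j),
\]
where terms outside the state space are omitted. This depends only on the queue lengths in $B(0,2R)$, and $E_zY_z=0$. For $v\notin B(0,2R)$, independence gives
\[
\sum_ig_z(i,v)-\sum_ig_z(v,i)=\sum_{\nn}(\pi^zQ)(\nn)\,n_v=E_z[Y_z\,n_v]=0 .
\]

\smallskip
\emph{Step 2: the circulation has no poles.} Let $c$ be $12R$-closed. The matrices $g=g_1$ and $f$ are balanced, so we may subtract from $c$ the gradient of $c(0,\cdot)$. By \eqref{eq:grad} we can thus assume that $c$ vanishes on pairs from $B(0,6R)$. Consider the rational function $\Phi(z)=\langle c,g_z\rangle$. Each of its poles is a zero of some $Z_v$. The denominator $Z_v$ occurs only in terms with $i,j\in B(v,2R)$.

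If $d(v,0)\le4R$, these terms have $c(i,j)=0$. If $d(v,0)>4R$, subtract from $c$ the gradient of $\varphi=c(v,\cdot)1_{B(v,2R)}$. The support of $\varphi$ is disjoint from $B(0,2R)$, so by Step 1 this does not change $\Phi$. By \eqref{eq:grad} it removes all terms with $i,j\in B(v,2R)$.

In both cases $\Phi$ can be written with the denominator $\prod_{w\ne v}Z_w$, which does not vanish at any zero of $Z_v$. So $\Phi$ has no poles and is a polynomial.

\smallskip
\emph{Step 3: conclusion.} The rates are bounded, so $\Phi$ is bounded on $(0,\infty)$ and hence constant. Terms with $i=0$ vanish by our choice of $c$. For $i\ne0$ the rate $a_{ij}(\nn)$ is zero unless $n_i>0$, so
\[
g_z(i,j)=z\,\frac{\pi_i(1)}{\pi_i(0)}\,a_{ij}(\ee_i)+O(z^2)\qquad(z\downarrow0).
\]
Thus $\Phi\equiv0$. The value at $z=1$ gives (a). Under the assumptions of (b), the coefficient of $z$ in $\Phi$ is $\langle c,f\rangle$. So Proposition \ref{prop:closed}(a) applies.
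\end{proof}

\begin{cor}\label{cor:tandem}
Consider a tandem of $J\ge36R$ stations with finite buffers under any protocol of range $R$. Suppose it has a stationary distribution proportional to $\prod_j\varrho_j^{\,n_j}$ on $\prod_j\{0,\dots,b_j\}$, with pairwise distinct $\varrho_j>0$. Then the net flow along the line is zero.
\end{cor}
\begin{proof}
All zeros of $\sum_{n=0}^{b_j}(\varrho_jz)^n$ have modulus $1/\varrho_j$. Apply Theorem \ref{thm:buffers}(a) to $c^\circ$.
\end{proof}

\noindent
Remark: Some condition on the zeros is necessary. Take buffers of size one, unit rate for moves into a free next station, entrance rate $p\in(0,1)$ and exit rate $1-p$. This exclusion process has the Bernoulli($p$) product distribution as steady state and throughput $p(1-p)$. Note also that Theorem \ref{thm:buffers}(b), unlike Theorem \ref{thm:main}, gives no bound on $M$.

\end{document}
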